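\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sparse Support Vector Machines on Gaussian Data:\\ The Number of Cuts in a Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutting-plane methods solve the cardinality-constrained support vector machine to certified optimality. In experiments they need fewer cuts as the sample grows, and more as the ridge penalty weakens. We study the smallest number $N$ of dual cuts that prove optimality. We consider the hinge loss without intercept, $n$ standard Gaussian samples in dimension $p$, and labels from a binary $k$-sparse classifier with small relative noise $\sigma$. We assume $k\ge\log p$, $n\le p^{1-\kappa}$, and a ridge parameter $1/n\lesssim\gamma\lesssim n^2/(k\log p)^3$. Let $\Gamma=\gamma k\log p$ and $\rho=\sigma+(n\gamma)^{-1/3}$. We find three phases, separated by constant-factor windows. If $\Gamma$ is small and $\sigma\le(n\gamma)^{-1/3}$, then $N=1$. If $\Gamma$ is large and $\Gamma\rho$ is small, then $\log N$ has order $k(\Gamma\rho)^2/\log\min(\Gamma,\log p)$, up to an additive $O(\log p)$. If $\Gamma\rho$ is large, then $\log N$ has order $k(\log(\Gamma\rho)+\rho\log p)$. The lower bounds hold for every rule of cut selection and for branch-and-bound on the Boolean relaxation. The subgradient cuts of existing algorithms can be exponentially less efficient than the best cuts. Without noise, a test error below $(k/n)^{3/4}$, up to logarithmic factors, requires exponentially many cuts in $k$.
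\end{abstract}

\section{Introduction}

Given features $x_i\in\R^p$ and labels $y_i\in\{-1,1\}$, $i=1,\dots,n$, the sparse support vector machine (SVM) solves
\begin{equation}\label{eq:svm}
V^\star=\min_{\|w\|_0\le k}F(w),\qquad F(w)=\sum_{i=1}^n(1-y_ix_i^\top w)_++\frac{\|w\|^2}{2\gamma}.
\end{equation}
Bertsimas, Pauphilet and Van Parys \cite{BPV} recast this problem as the minimization of a convex function over binary vectors. They solved it by outer approximation \cite{DG}, which adds linear lower bounds, or cuts, until the incumbent is proved optimal. In their experiments, with $n\gamma$ held fixed, the number of cuts fell from thousands to fewer than twenty as $n$ grew. The fall was more gradual than the one seen in sparse regression \cite{BV}, and it came later when $\gamma$ was larger. Since $\gamma$ is tuned by validation, its large values cannot be skipped. The theory in \cite{BPV} concerns support recovery and leaves these observations unexplained.

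Earlier results address neighboring questions. For least squares, Pilanci, Wainwright and El Ghaoui \cite{PWE} gave conditions under which the Boolean relaxation is exact, which means that one cut suffices; see also \cite{Dong}. Exponential lower bounds are known for outer approximation \cite{HBO} and for general branch-and-bound \cite{DDM} on specially built instances. Gamarnik and Zadik \cite{GZ} identified an obstruction to local search in sparse regression at small sample sizes. Exact solvers have continued to improve \cite{DHM,BL,LLS}. We know of no earlier result that gives the order of the logarithm of the number of cuts for sparse classification on random data once the relaxation fails.

\paragraph{Contributions}
We work in the Gaussian model of \cite[Section 4]{BPV}, in the high-dimensional, low-noise range of Assumption~\ref{as}.
\begin{enumerate}
\item We prove upper and lower bounds on the logarithm of the minimum number $N$ of cuts (Theorem~\ref{th:main} and Table~\ref{tab}). They match up to constant factors and an additive $O(\log p)$. The lower bounds hold even for proving half of the optimal value, and they also bound the number of leaves in branch-and-bound.
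\item Between the one-cut phase and the exponential phase we find a phase in which $\log N$ decays as a power of $n$. For instance, take noiseless labels and let $\gamma k\log p$ be a large constant. Then $N$ becomes polynomial in $p$ only at $n\asymp k^{5/2}/\sqrt{\log p}$, although $O(k\log p)$ samples identify the support.
\item For hinge loss, both cut generation procedures of \cite{BPV} use subgradients at sparse vectors. Once $\gamma k$ is large, at least $(\gamma k)^{ck}$ such cuts are needed, even when polynomially many general cuts suffice (Theorem~\ref{th:sub}).
\item For noiseless labels we relate the number of cuts to prediction (Theorem~\ref{th:acc}). Up to logarithmic factors, \eqref{eq:svm} attains test error $k/n$, but any $\gamma$ that improves on $(k/n)^{3/4}$ forces $N\ge e^{ck}$.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Phase & Range & Order of $\log N$\\
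\midrule
One cut & $\Gamma$ small, $\sigma\le(n\gamma)^{-1/3}$ & $0$\\
Intermediate & $\Gamma$ large, $\Gamma\rho$ small & $k(\Gamma\rho)^2/\log\min(\Gamma,\log p)$, up to $O(\log p)$\\
Exponential & $\Gamma\rho$ large & $k\log(\Gamma\rho)+k\rho\log p$\\
\bottomrule
\end{tabular}
\caption{The three phases under Assumption~\ref{as}, with $\Gamma=\gamma k\log p$ and $\rho=\sigma+(n\gamma)^{-1/3}$.}\label{tab}
\end{table}

\paragraph{Structure}
Section~\ref{sec:dual} defines cuts and certificates. Section~\ref{sec:main} states and discusses the results. The appendices contain the proofs.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\varphi,\Phi$ for the standard normal density and distribution function. The matrix $Z$ has rows $z_i=y_ix_i$, and $Z_A$ consists of its columns in $A$. A \emph{support} is a set $A\subseteq\{1,\dots,p\}$ with $|A|\le k$. The positive constants $c,C$ may change from line to line and depend only on $\kappa$ below.

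\section{Dual Framework}\label{sec:dual}

\subsection{Cuts and certificates}

Let $V(A)$ be the minimum of $F$ over vectors supported in $A$. SVM duality, as used in \cite{BPV}, gives
\begin{equation}\label{eq:dual}
V(A)=\max_{a\in[0,1]^n}f(a,A),\qquad f(a,A)=\|a\|_1-\frac\gamma2\sum_{j\in A}(Z_j^\top a)^2 .
\end{equation}
Optimal primal and dual solutions satisfy $w_A=\gamma Z_A^\top a$. Therefore an optimal $a$ obeys
\begin{equation}\label{eq:mass}
\|a\|^2\le\|a\|_1=V(A)+\|w\|^2/(2\gamma)\le2V(A).
\end{equation}
We always select the optimal $a$ of least norm, so that it depends only on $Z_A$.

Each $a\in[0,1]^n$ gives a lower bound on $V$ that is affine in the indicator vector $s$ of $A$. We call $a$ a \emph{cut}, and say that it \emph{covers} $A$ if $f(a,A)\ge V^\star$. Outer approximation has proved optimality precisely when every support is covered. Define
\[
N=\text{the smallest number of cuts that together cover all supports}.
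\]
Define $N_{1/2}\le N$ in the same way with $V^\star/2$ in place of $V^\star$. A lower bound on $N$ applies however the cuts are chosen and however the master problem is solved. It also applies to branching.

\begin{proposition}\label{pr:bb}
Suppose that convex sets $P_1,\dots,P_M\subseteq[0,1]^p$ together contain the indicator vectors of all supports, and that the Boolean relaxation satisfies $\inf_{s\in P_i}\max_af(a,s)\ge V^\star$ for every $i$. Then $M\ge N$. The same holds for $V^\star/2$ and $N_{1/2}$.
\end{proposition}

\begin{proof}
Replace $P_i$ by the convex hull of the indicator vectors it contains. Since $f$ is concave in $a$ and affine in $s$, the minimax theorem gives one cut that reaches the stated level on all of $P_i$.
\end{proof}

Thus a branch-and-bound tree has at least $N$ leaves, for arbitrary disjunctions on $s$, if its node bounds are no stronger than the Boolean relaxation.

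\subsection{Normalized cuts}

For $a\ne0$ write $\bar a=a/\|a\|_1$. Covering $A$ amounts to finding a well spread average of the samples that nearly vanishes on $A$.

\begin{lemma}\label{le:norm}
Let $a\in[0,1]^n$.
\begin{enumerate}
\item[(a)] If $f(a,A)\ge V^\star/2$, then $\|\bar a\|^2\le1/\|a\|_1\le2/V^\star$ and $\|Z_A^\top\bar a\|^2\le1/(\gamma V^\star)$.
\item[(b)] If $\|a\|_1\ge2V^\star$ and $\|Z_A^\top\bar a\|^2\le1/(2\gamma V^\star)$, then $2V^\star\bar a$ is a cut that covers $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $f(\lambda\bar a,A)=\lambda-\gamma\lambda^2\|Z_A^\top\bar a\|^2/2$. This is at most $\lambda$ and at most $1/(2\gamma\|Z_A^\top\bar a\|^2)$, which gives (a). For (b), take $\lambda=2V^\star$.
\end{proof}

\section{The Number of Cuts on Gaussian Data}\label{sec:main}

\subsection{Notation and assumptions}

Fix a set $S$ of $k$ features and let $\theta=\mathbf 1_S/\sqrt k$. The samples are independent, with
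\[
x_i\sim\mathcal N(0,I_p),\qquad y_i=\operatorname{sign}(\theta^\top x_i+\sigma\varepsilon_i),
\]
where $\varepsilon_i$ is standard normal and independent of $x_i$. This is the model of \cite{BPV}, scaled so that the signal-to-noise ratio is $1/\sigma^2$. Put
\[
L=\log p,\quad r=\frac{kL}n,\quad\rho=\sigma+(n\gamma)^{-1/3},\quad\Gamma=\gamma kL,\quad\chi=\Gamma\rho,\quad K=\min(\Gamma,L).
\]
We will see that $\rho$ is the order of $V^\star/n$.

\begin{assumption}\label{as}
For a fixed $\kappa\in(0,1)$ and a sufficiently large constant $C_0=C_0(\kappa)$,
\[
k\ge L\ge C_0,\qquad n\le p^{1-\kappa},\qquad C_0r\le(n\gamma)^{-1/3},\qquad\rho\le1/C_0 .
\]
\end{assumption}

These conditions imply $n\ge C_0^2k\log p$, so there is enough data to identify $S$ \cite{BPV}. Our question is how hard optimality is to prove.

\subsection{Intuition and statements}

A classifier $\theta/b$ has hinge loss of order $nb$ for $b\ge\sigma$, and pays a penalty $1/(2\gamma b^2)$. Balancing the two gives $V^\star\asymp n\rho$. By Lemma~\ref{le:norm}, covering $A$ then requires $\|Z_A^\top\bar a\|^2\lesssim1/(n\gamma\rho)=r/\chi$.

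Consider a support that mixes true and false features. To make the true coordinates of $Z^\top\bar a$ small, a cut should use samples near the decision boundary. But if it uses only those within distance $b$, some false features correlate with these $nb$ samples by chance and contribute about $r/b$. The cut must therefore reach out to $b\gtrsim\chi$. When $\Gamma$ is large, this is much farther than $\rho$.

A cut can use such samples if their margins are due to a few true features that $A$ omits. A set $U\subseteq S$ accounts for margins of order $\sqrt{|U|/k}$. So the cut must guess about $k\chi^2$ omitted features, and this takes exponentially many guesses in $k\chi^2$. Using samples on which $U$ contributes unusually much saves a factor $\log K$ in the exponent. When $\chi$ is large, no band is wide enough, and the cuts must also guess the behavior of the false features.

\begin{theorem}\label{th:main}
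Under Assumption~\ref{as}, the following hold with probability at least $1-1/p$.
\begin{enumerate}
\item[(i)] If $\Gamma\le1/C_0$ and $\sigma\le(n\gamma)^{-1/3}$, then $S$ is the unique optimal support, and the optimal dual solution at $S$ covers every support. In particular $N=1$.
\item[(ii)] If $\Gamma\ge C_0$ and $\chi\le1/C_0$, then
\[
c\,\frac{k\chi^2}{\log K}-C\le\log N_{1/2}\le\log N\le C\,\frac{k\chi^2}{\log K}+C\log p .
\]
\item[(iii)] If $\chi\ge C_0$, then
\[
ck(\log\chi+\rho\log p)\le\log N_{1/2}\le\log N\le Ck(\log\chi+\rho\log p).
\]
\end{enumerate}
\end{theorem}

Call $a$ a \emph{subgradient cut} if, for some $k$-sparse $w$, we have $a_i=1$ whenever $z_i^\top w<1$ and $a_i=0$ whenever $z_i^\top w>1$. Applied to \eqref{eq:svm}, both the exact and the stochastic procedure of \cite{BPV} produce only such cuts.

\begin{theorem}\label{th:sub}
Under Assumption~\ref{as}, suppose that $\gamma k\ge C_0$. With probability at least $1-1/p$, proving the lower bound $V^\star/2$ takes at least $(\gamma k)^{ck}$ subgradient cuts.
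\end{theorem}

Let $\err(w)$ be the probability that $w$ misclassifies a new sample.

\begin{theorem}\label{th:acc}
Under Assumption~\ref{as}, suppose that $\sigma=0$. With probability at least $1-1/p$, every solution $\hat w$ of \eqref{eq:svm} satisfies
\[
cL^{-3/2}\sqrt{r\rho}\le\err(\hat w)\le C\sqrt{r\rho},
\]
and either $\err(\hat w)\ge cL^{-3/2}r^{3/4}$ or $N_{1/2}\ge e^{ck}$.
\end{theorem}

\subsection{Discussion}

In this subsection $\sigma=0$, so $\chi=r/\rho^2=(\Gamma^2r)^{1/3}$. All statements about classification are within Assumption~\ref{as}.

\paragraph{More data, fewer cuts.}
The experiments of \cite{BPV} take $\gamma=\gamma_0/n$. Under this scaling, the exponential phase ends at $n\asymp\gamma_0^{2/3}kL$ and the one-cut phase begins at $n\asymp\gamma_0kL$. In between, $k\chi^2$ decays as $n^{-2}$. Both thresholds grow with $\gamma_0$, and so does their ratio. This agrees qualitatively with the experiments, which have $n$ comparable to $p$ and so lie outside our range.

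If instead $\Gamma$ is a large constant, then $\log N$ has order $k(kL/n)^{2/3}$, up to $O(L)$. It is $O(\log p)$ exactly when $n\gtrsim k^{5/2}/\sqrt L$.

\paragraph{Comparison with regression.}
Noiseless least squares has no such phase once $r$ is small. The residual $\alpha$ of the ridge fit $w$ on $S$ lies in the span of $X_S$ and satisfies $X_S^\top\alpha=w/\gamma$. Hence $\|\alpha\|\lesssim\|w\|/(\gamma\sqrt n)$, and false features have correlation $O(\sqrt{L/n}\,\|w\|/\gamma)$ with $\alpha$. The angle between $w$ and $\theta$ is $O(\sqrt{k/n})$, so the rotation argument of Appendix~\ref{app:one} shows that true features have correlation of order $\|w\|/(\gamma\sqrt k)$. One cut therefore suffices, whatever the value of $\gamma$.

\paragraph{The choice of cuts.}
Take $k=p^{1/4}$, $n=p^{3/4}$ and $\gamma=C_0/k$. Polynomially many cuts suffice by Theorem~\ref{th:main}, while $\exp(cp^{1/4})$ subgradient cuts are needed by Theorem~\ref{th:sub}. Our constructions use cuts that are scaled down and that come from sets with fewer than $k$ features. In the exponential phase they are supported on subsamples. This differs from \cite{BPV}, where subsamples are used to estimate $w$ and the cut is then formed on the whole sample.

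\paragraph{The price of accuracy.}
At the largest admissible $\gamma$ we have $\rho\asymp r$, and the error is $O(r)$. This is the usual optimal rate of one-bit compressed sensing, up to logarithms \cite{JLBB}. For small $r$, Theorem~\ref{th:main} then gives $N\ge(n/kL)^{ck}$, a bound that grows with $n$. The rate itself is attainable in polynomial time, again up to logarithms \cite{MM}. The exponential cost belongs to the proof of optimality by cuts.

\section{Conclusion}

For the sparse SVM on high-dimensional Gaussian data, we have determined the order of the logarithm of the number of cuts in three phases, up to an additive $O(\log p)$ in the intermediate one. The upper bounds concern the size of a certificate. They do not bound the time needed to solve the master problem. We have not treated the constant-factor windows between phases, the case of small $\Gamma$ with $\sigma>(n\gamma)^{-1/3}$, an intercept, or the logistic loss. It would be useful to know whether an adaptive separation rule can match the certificates constructed here.

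\appendix

\section{Preliminary Results}\label{app:pre}

An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(p^{-3})$. We intersect $O(k)$ such events. Some proofs use a large constant $D$ or a small constant $\varepsilon$. These are fixed before $C_0$, and $c,C$ depend on them only in the final bounds. We often use
\begin{equation}\label{eq:rel}
n\rho\ge C_0kL,\qquad\frac r\chi=\frac1{n\gamma\rho}\le\rho^2,\qquad\Gamma\le p^2 .
\end{equation}

\subsection{Standard inequalities}

We use the following facts; see \cite{BLM,BBL}.
\begin{enumerate}
\item[(T1)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2s}$ with probability at most $e^{-s}$.
\item[(T2)] For $g$ standard Gaussian and $\Sigma\succeq0$, we have $g^\top\Sigma g\le2\tr\Sigma+3s\|\Sigma\|$ with probability at least $1-e^{-s}$.
\item[(T3)] Let $d\ge L$. Consider either $e^d$ functions with values in $[0,1]$, or a class of indicators with at most $e^d$ traces on any $2M$ points. W.h.p., the sum of every such $\psi$ over $M$ i.i.d.\ points lies between $\frac12M\E\psi-Cd$ and $2M\E\psi+Cd$. These are the Bernstein and relative Vapnik--Chervonenkis inequalities.
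\item[(T4)] Let $g_1,\dots,g_M$ be independent standard Gaussian vectors, $H$ a symmetric set of unit vectors of Gaussian width $O(\sqrt d)$, and $\psi$ a $1$-Lipschitz function. With probability at least $1-e^{-s}$, for all $h\in H$ the sum $\sum_i\psi(g_i^\top h)$ is within $C\sqrt{Md}+\sqrt{2Ms}$ of its mean. This follows from symmetrization, contraction and (T1).
\end{enumerate}

\subsection{Margins and the optimal value}

The vector $z_i$ has density $2\Phi(\theta^\top z/\sigma)$ with respect to the standard Gaussian law $\P_0$. For $\sigma=0$, read $\Phi(u/\sigma)$ as $\mathbf 1\{u\ge0\}$. The component of $z_i$ orthogonal to $\theta$ is thus standard Gaussian and independent of the \emph{margin} $u_i=\theta^\top z_i$. In particular, $Z_{S^c}$ is a standard Gaussian matrix independent of $Z_S$. The density of $u_i$ is at most $1$, is at most $e^{-u^2/(2\sigma^2)}$ for $u<0$, and is at least $c$ on $[-\sigma,2]$.

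\begin{lemma}\label{le:val}
W.h.p., the following hold.
\begin{enumerate}
\item[(a)] For all $b\ge\rho$, we have $\sum_i(b-u_i)_+^2\le Cnb^3$ and $\#\{i:u_i\le b\}\le Cnb$.
\item[(b)] $cn\rho\le V^\star\le V(S)\le Cn\rho$.
\item[(c)] If $w$ is $k$-sparse, $\rho\le b\le c$ and $F(w)\le nb$, then $\theta^\top w\ge c/b\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=(b-u_i)_+^2/b^2$. It vanishes for $u_i>b$, is at most $1$ on $[0,b]$, and is at most $2+2u_i^2/\sigma^2$ for $u_i<0$. Hence $\E e^{Y/8}\le1+Cb$. Chernoff's bound gives the first inequality of (a) for fixed $b$, with failure probability $e^{-nb}$. Take a union bound over $b=2^j\rho$ and use monotonicity. The second inequality follows from the first at $2b$.

By (a) and Cauchy--Schwarz, $\sum_i(\rho-u_i)_+\le Cn\rho^2$. Thus $V(S)\le F(\theta/\rho)\le Cn\rho$.

Now let $w$ be $k$-sparse and $t=\theta^\top w$. Then $z_i^\top w$ is $tu_i$ plus an independent symmetric variable, so
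\[
\P(z_i^\top w\le\tfrac12)\ge\tfrac12\P(tu_i\le\tfrac12)\ge c\bigl(\sigma+1/\max(t,1)\bigr).
\]
Apply (T3) to $k$-sparse halfspaces, with $d=CkL$. For all such $w$,
\[
F(w)\ge cn\bigl(\sigma+1/\max(t,1)\bigr)+t^2/(2\gamma)-CkL .
\]
With \eqref{eq:rel}, this proves (c). Separating the cases $t\le(n\gamma)^{1/3}$ and $t>(n\gamma)^{1/3}$ gives $V^\star\ge cn\rho$.
\end{proof}

\subsection{Growth away from the true classifier}

\begin{lemma}\label{le:grow}
Let $h\perp\theta$ range either over vectors supported in $S$, with $d=k$, or over $2k$-sparse vectors, with $d=kL$. W.h.p., for all such $h$, all $t\ge1$, and all $\eta$ with $C\sqrt{d(\rho+1/t)/n}\le\eta\le\min(1,\|h\|)$,
\[
F(t\theta+th)-F(t\theta)\ge cnt\eta^2 .
\]
\end{lemma}

\begin{proof}
Put $b=1/t$. Adding $th$ increases the penalty, and changes the loss by $t\Delta(h)$, where
\[
\Delta(h)=\sum_i\bigl[(b-u_i-z_i^\top h)_+-(b-u_i)_+\bigr].
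\]
Since $\Delta$ is convex and $\Delta(0)=0$, it suffices to treat $\|h\|=\eta$ with $\eta$ a power of two. Then
\[
\Delta(h)\ge-\sum_{u_i\le b}z_i^\top h+\sum_{b<u_i\le b+\eta}(-z_i^\top h-\eta)_+ .
\]
The directions $h/\eta$ form a set of Gaussian width $O(\sqrt d)$. Condition on the margins, and apply (T4) to the samples with the $j$ smallest margins, for each $j\le n$. By Lemma~\ref{le:val}(a), the first sum is at most $C\eta\sqrt{dn(\rho+b)}$ in absolute value.

The interval $(b,b+\eta]$ contains a dyadic interval of length $\eta/2$ in $[0,2]$. By \eqref{eq:rel}, $n\eta$ is a large multiple of $d$, so there are $O(n)$ relevant intervals over all scales. By (T3), an interval of length $\eta/2$ holds at least $cn\eta$ margins. Applying (T4) on each interval shows that the second sum is at least $cn\eta^2$. It dominates the first when the constant in the hypothesis is large.
\end{proof}

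\begin{lemma}\label{le:del}
W.h.p., every $U\subseteq S$ for which $\delta=\sqrt{|U|/k}$ lies in $[C\sqrt{k\rho/n},\,c]$ satisfies
\[
V(S\setminus U)-V(S)\ge cn\min(\delta,\delta^2/\rho).
\]
\end{lemma}

\begin{proof}
Let $w$ be optimal on $S\setminus U$. We may assume $F(w)\le V(S)+n\delta$. Then $t=\theta^\top w\ge c/(\rho+\delta)\ge1$ by Lemma~\ref{le:val}. Write $w=t(\theta+h)$ with $h\perp\theta$. Since $w$ vanishes on $U$, we have $\|h\|\ge\delta$. The hypothesis and $\rho\ge k/n$ make $\delta^2$ a large multiple of $k(\rho+\delta)/n$. Lemma~\ref{le:grow} gives $F(w)\ge F(t\theta)+cn\delta^2/(\rho+\delta)$, and $F(t\theta)\ge V(S)$.
\end{proof}

\section{Proofs of the Lower Bounds}

For fixed data, we draw a support at random and show that any one cut is unlikely to reach $V^\star/2$ on it. Let $\mu^2=Cr/\chi$, with $C$ chosen so that Lemmas~\ref{le:norm} and~\ref{le:val} give
\begin{equation}\label{eq:nec}
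f(a,A)\ge V^\star/2\quad\Longrightarrow\quad\|Z_A^\top\bar a\|\le\mu\ \text{ and }\ \|\bar a\|^2\le C/(n\rho).
\end{equation}
By \eqref{eq:rel}, $\mu\le C\rho$. We discard all cuts that violate the last inequality in \eqref{eq:nec}.

\subsection{False features with a chance correlation}

\begin{lemma}\label{le:decoy}
Let the unit vector $\omega\in\R^n$ be a function of $Z_S$. W.h.p.\ there is a distribution on sets $B\subseteq S^c$ of size $\lceil k/4\rceil$ with the following property. For all nonzero $a\in\R^n$ and all $s>0$, with $\beta=\sqrt L\,|\omega^\top a|$,
\[
\P_B\bigl(\|Z_B^\top a\|\le s\bigr)\le\left[\frac{Cs}{\sqrt k\max(\beta,\|a\|)}+p^{-c}\right]^{k/8}.
\]
If $s\le c\sqrt k\,\beta$, the first term in the bracket may be multiplied by $\exp(-c\beta^2/\|a\|^2)$.
\end{lemma}

\begin{proof}
Let $Q=\{j\notin S:\omega^\top Z_j\ge\sqrt{\kappa L/2}\}$. W.h.p., $|Q|\ge p^{1-\kappa/2}$. Choose $B$ uniformly among the subsets of $Q$ of size $\lceil k/4\rceil$.

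Given $Z_S$ and $Q$, the columns in $Q$ are i.i.d. For such a column, $Z_j^\top a$ is the sum of a term of absolute value at least $\beta'=\sqrt{\kappa/2}\,\beta$ and an independent $\mathcal N(0,\tau^2)$ variable. Here $\tau$ is the norm of the component of $a$ orthogonal to $\omega$. Put $s'=3s/\sqrt k$ and $\pi=\P(|Z_j^\top a|\le s')$. Always $\pi\le s'/\tau$. If $s'\le\beta'/2$, then
\[
\pi\le\frac{s'}\tau e^{-\beta'^2/(8\tau^2)}\le\frac{Cs'}{\beta'}e^{-\beta'^2/(16\|a\|^2)},
\]
with $\pi=0$ if $\tau=0$. Otherwise $\pi\le1\le2s'/\beta'$. As $\|a\|\le\tau+\beta$, in all cases $\pi\le Cs'/\max(\beta,\|a\|)$.

Apply (T3) to slabs in $\R^n$, with $d=CnL$. Simultaneously for all $a$ and $s$, the fraction $\hat\pi$ of $j\in Q$ with $|Z_j^\top a|\le s'$ is at most $2\pi+p^{-\kappa/3}$. If $\|Z_B^\top a\|\le s$, at least half of the elements of $B$ have this property. That has probability at most $2^{|B|}\hat\pi^{|B|/2}=(4\hat\pi)^{|B|/2}$.
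\end{proof}

\subsection{Lower bound in Theorem~\ref{th:main}(iii)}

Take $\omega=\mathbf 1/\sqrt n$ and $A=B$. Every $\bar a$ has $\beta^2=L/n$. Thus $\mu/(\sqrt k\beta)\le C/\sqrt\chi$, and $\beta^2/\|\bar a\|^2\ge c\rho L$ by \eqref{eq:nec}. By Lemma~\ref{le:decoy}, a given cut reaches $V^\star/2$ with probability at most
\[
\bigl[C\chi^{-1/2}e^{-c\rho L}+p^{-c}\bigr]^{k/8}.
\]
The number $N_{1/2}$ is at least the reciprocal. Since $\chi\ge C_0$ and $\log\chi+\rho L\le3L$, the bound follows. \qed

\subsection{Lower bound in Theorem~\ref{th:main}(ii)}

Let $b=\varepsilon\chi$. Since $\chi\ge C_0\rho$, we may assume $b\ge\rho$ and $b>16\mu$. Put
\[
\phi_i=(b-u_i)_+,\qquad l=\left\lfloor\frac{kb^2}{32\log K}\right\rfloor,\qquad\delta=\sqrt{l/k}\le\tfrac12 .
\]
If $l=0$ there is nothing to prove. Draw $B$ from Lemma~\ref{le:decoy} with $\omega=\phi/\|\phi\|$, taking any fixed unit vector if $\phi=0$. Independently, form $S'$ by keeping each element of $S$ with probability $1/2$. The set $A=S'\cup B$ is a support with probability at least $1/2$. We show that every cut satisfies
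\begin{equation}\label{eq:goal}
\P_A\bigl(\|Z_A^\top\bar a\|\le\mu\bigr)\le9e^{-l/8}.
\end{equation}
Then $N_{1/2}\ge e^{l/8}/18$, which is the claim.

\emph{Case 1: $\phi^\top\bar a\ge b/4$ or $\|\bar a\|^2\ge L/(nb)$.}
Since $\|\phi\|^2\le Cnb^3$, we have $\max(\beta,\|\bar a\|)^2\ge cL/(nb)$ in Lemma~\ref{le:decoy}. The first term in its bracket is at most $C\sqrt{b/\chi}=C\sqrt\varepsilon$. For small $\varepsilon$, the probability in \eqref{eq:goal} is at most $e^{-k/8}$.

\emph{Case 2: neither inequality holds.}
Together with \eqref{eq:nec}, this gives $\|\bar a\|^2\le CK/(nb)$. Let $v=Z^\top\bar a$. We first show that
\begin{equation}\label{eq:spread}
\|v_{S\setminus U}\|>2\mu\quad\text{for every }U\subseteq S\text{ with }|U|=l .
\end{equation}
Define the partial margins
\begin{equation}\label{eq:partial}
u_i^U=k^{-1/2}\sum_{j\in S\setminus U}z_{ij}.
\end{equation}
Then $u_i^U=(1-\delta^2)u_i+\delta\sqrt{1-\delta^2}\,g_i^U$, where $g^U$ is standard Gaussian and independent of the margins. Let $M_i=\max(u_i,b)=u_i+\phi_i$ and $\psi_i^U=(\delta|g_i^U|-M_i/4)_+$. We have
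\begin{equation}\label{eq:point}
u_i^U\ge\tfrac34M_i-\phi_i-\delta|g_i^U|\ge b/2-\phi_i-\psi_i^U .
\end{equation}
Given the margins, Lemma~\ref{le:val}(a) and $b^2/(32\delta^2)\ge\log K$ yield
\[
\E\|\psi^U\|^2\le\delta^2\sum_ie^{-M_i^2/(32\delta^2)}\le C\delta^2nb\sum_{j\ge1}(j+1)K^{-j^2}\le\frac{C\delta^2nb}K .
\]
The norm $\|\psi^U\|$ is $\delta$-Lipschitz in $g^U$. By (T1) and a union bound over at most $2^k$ sets, w.h.p.\ every $U$ has
\[
\|\psi^U\|^2\le C\delta^2(nb/K+k)\le C\delta^2nb/K,
\]
where we used $kK\le n\rho\le nb$. This event does not depend on the cut. On it, Cauchy--Schwarz gives $\bar a^\top\psi^U\le C\delta\le b/8$, because $K\ge C_0$. Averaging \eqref{eq:point} proves \eqref{eq:spread}:
\[
\|v_{S\setminus U}\|\ge\bar a^\top u^U\ge b/2-b/4-b/8>2\mu .
\]

Order $S$ by decreasing $|v_j|$, and let $U$ consist of the first $l$ elements. By Hoeffding's inequality, except with probability $\sum_{j\ge l}e^{-j/8}\le9e^{-l/8}$, the set $S'$ contains at least a quarter of the first $j$ elements for every $l\le j\le k$. In that case summation by parts gives $\|v_{S'}\|^2\ge\|v_{S\setminus U}\|^2/4>\mu^2$. This proves \eqref{eq:goal}. \qed

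\subsection{Proof of Theorem~\ref{th:sub}}

Almost surely, no $k$-sparse $w$ satisfies $z_i^\top w=1$ for more than $k$ samples. A subgradient cut therefore has at most $k$ fractional entries. If $f(a,A)\ge V^\star/2$, then $\|a\|_1\ge V^\star/2\ge2k$, and so $\|a\|^2\ge\|a\|_1/2$. It follows that $\gamma\|Z_A^\top a\|^2\le2\|a\|_1\le4\|a\|^2$.

Take $A=B$ from Lemma~\ref{le:decoy}, with any fixed $\omega$. The last inequality has probability at most $[C/\sqrt{\gamma k}+p^{-c}]^{k/8}$. Since $C_0\le\gamma k\le p^2$, this is at most $(\gamma k)^{-ck}$. \qed

\section{Proofs of the Upper Bounds}

Since $f(a,A)$ decreases when $A$ grows, it suffices to cover the supports
\[
A=(S\setminus T)\cup B,\qquad T\subseteq S,\quad B\subseteq S^c,\quad|T|=|B|=m .
\]
We call $m$ the \emph{distance} of $A$. There are at most $p^{2m}$ supports at distance $m$. Each is covered by its own optimal dual solution. We refer to the use of these cuts as \emph{enumeration}.

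\subsection{Proof of Theorem~\ref{th:main}(i)}\label{app:one}

This is a primal--dual witness argument in the manner of \cite{W,PWE}. Let $w=t(\theta+h)$, with $h\perp\theta$, be the unique minimizer on $S$, and let $a$ be its dual solution. Lemma~\ref{le:val} gives $t\ge c/\rho$. As $F(w)\le F(t\theta)$, Lemma~\ref{le:grow} gives $\|h\|\le C\sqrt{k\rho/n}$.

The law of $h$ is invariant under rotations of $\R^S$ that fix $\theta$. So w.h.p.\ $\|h\|_\infty\le C\|h\|\sqrt{L/k}\le1/(2\sqrt k)$. The noise condition gives $n\gamma\rho^3\le8$. Hence, for $j\in S$,
\[
(Z_j^\top a)^2=\frac{w_j^2}{\gamma^2}\ge\frac c{\gamma^2\rho^2k}\ge\frac{cn\rho L}\Gamma .
\]
The columns outside $S$ are independent of $a$. By \eqref{eq:mass}, w.h.p.\ they all satisfy $(Z_j^\top a)^2\le CL\|a\|^2\le Cn\rho L$. For small $\Gamma$, every true feature thus has a larger coefficient than every false one. Therefore $f(a,A)>f(a,S)=V(S)$ for all supports $A\ne S$. \qed

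\subsection{Upper bound in Theorem~\ref{th:main}(ii)}

We use the familiar passage from a fractional cover to a cover \cite{Lov}.

\begin{lemma}\label{le:sel}
Fix $1\le l\le m$, and attach a cut to each $l$-subset $U$ of $S$. Suppose that every support at distance $m$ is covered by at least half of the cuts with $U\subseteq T$. Then $\lceil4kL(ek/m)^l\rceil$ of these cuts cover all supports at distance $m$.
\end{lemma}

\begin{proof}
A uniform $U$ lies in $T$ with probability $\binom ml/\binom kl\ge(m/ek)^l$. The stated number of independent draws misses a given support with probability at most $p^{-2k}$. There are at most $p^k$ supports of size $k$.
\end{proof}

We treat three ranges of $m$. For each $m$, we bound the logarithm of the number of cuts by $Ck\chi^2/\log K+CL$. Summing over $m$ adds only $\log(k+1)$.

\paragraph{Small distances.}
Let $m_1=\lceil Ck^2\rho/n\rceil$, with $C$ large enough for Lemma~\ref{le:del}. For $m\le m_1$ use enumeration. By \eqref{eq:rel}, $r\rho\le\chi\rho=\chi^2/\Gamma$, so
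\begin{equation}\label{eq:m1}
m_1L\le L+Ckr\rho\le L+Ck\chi^2/K .
\end{equation}

\paragraph{Medium distances.}
Let $m_1<m\le kK^{-1/4}$ and $l=\max(m_1,\lceil D^2\chi^2m\rceil)$. Then $l\le m$, and $\delta=\sqrt{l/k}$ is in the range of Lemma~\ref{le:del}. For $|U|=l$, let $a^U$ be the optimal dual solution at $S\setminus U$.

By (T2) and a union bound over $p^{2m}$ pairs $(U,B)$, w.h.p.\ $\|Z_B^\top a^U\|^2\le CmL\|a^U\|^2$ for all of them. For $U\subseteq T$ and $\lambda\in[0,1]$, concavity of $f$ and \eqref{eq:mass} now give
\[
f(\lambda a^U,A)\ge(\lambda-\beta\lambda^2)V(S\setminus U),\qquad\beta=C\Gamma m/k .
\]
With $\lambda=1/(1+2\beta)$, the right side is at least $V(S\setminus U)/(1+4\beta)$. So $\lambda a^U$ covers $A$ if $V(S\setminus U)-V(S)\ge4\beta V(S)$. We have $4\beta V(S)\le Cn\chi m/k$. On the other hand, $\delta\ge D\chi\sqrt{m/k}$ and $\chi\ge\rho$ imply $\min(\delta,\delta^2/\rho)\ge D\chi m/k$. For large $D$, Lemma~\ref{le:del} gives the required inequality.

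Lemma~\ref{le:sel} applies. Its bound suffices by \eqref{eq:m1}, since $m\log(ek/m)\le Ck/\log K$ in this range.

\paragraph{Large distances.}
Let $m>kK^{-1/4}$, so that $m\ge K^{3/4}$. Put
\[
R=\tfrac1{10}\sqrt{\log K}\ge1,\qquad l=\lceil D^2\chi^2m/R^2\rceil,\qquad\delta=\sqrt{l/k},\qquad b=\delta R .
\]
Since $\chi$ is small and $K$ is large,
\begin{equation}\label{eq:b}
D^2\chi^2m/k\le b^2\le lR^2/m\le\tfrac14 .
\end{equation}
For $|U|=l$, let $u^U$ be the partial margin \eqref{eq:partial} of a sample $z$, and let $\xi^U=l^{-1/2}\sum_{j\in U}z_j$. The full margin is $u^U+\delta\xi^U$. Define
\[
E_U=\{|u^U|\le b,\ R\le\xi^U\le2R\},\qquad a_i^U=\frac{\mathbf 1\{z_i\in E_U\}}{2\Phi(u_i/\sigma)},
\]
with $a_i^U=0$ off $E_U$. The margin is nonnegative on $E_U$, so $a^U\in[0,1]^n$. The weight cancels the density of $z_i$: for any function $\psi$, we have $\E[a_i^U\psi(z_i)]=\E_0[\mathbf 1_{E_U}\psi]$.

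Under $\P_0$, the variables $u^U$ and $\xi^U$ are independent. So $q=\P_0(E_U)\asymp b\,\Phi(-R)$. Since $\Phi(-R)\ge e^{-R^2}/4$ and $b\ge\chi K^{-1/8}$, we get $q\ge\chi K^{-1/4}$. Consequently
\begin{equation}\label{eq:q}
nq\ge n\rho K^{3/4},\qquad nq\,\Phi(-R)\ge k,\qquad\frac k{nq}\le K^{-3/4}\frac r\chi .
\end{equation}
By (T3) with $d=Ck$, w.h.p.\ $\|a^U\|_1\asymp nq$ for all $U$. In particular $\|a^U\|_1\ge2V^\star$. We now check the other condition of Lemma~\ref{le:norm}(b).

\emph{True features.}
The variables $a_i^Uu_i^U$ are centered, bounded by $1$, and have variance at most $q$. Bernstein's inequality therefore controls the component of $Z_{S\setminus U}^\top a^U$ along $\mathbf 1_{S\setminus U}$. Given $a^U$, the other components are independent Gaussians of variance $\|a^U\|^2\le Cnq$. A union bound over $U$ gives, w.h.p.,
\begin{equation}\label{eq:true}
\|Z_{S\setminus U}^\top\bar a^U\|^2\le Ck/(nq)\quad\text{for all }U .
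\end{equation}

\emph{Overlaps between cuts.}
Let $o=|U\cap U'|/l$. Under $\P_0$, condition on $(u^U,\xi^U)$ within $E_U$. Then $\xi^{U'}$ is Gaussian with variance at most $1$ and mean at most $\nu=2oR+2\delta b$. It is at least $R$ with probability at most $\Phi(-R)e^{2\nu R}$. For $\nu<R$, this holds because the normal hazard rate is at most $2R$ on $[0,R]$. For $\nu\ge R$, the bound exceeds $1$. Since $2\nu R\le4oR^2+1$, applying (T3) to the products $a_i^Ua_i^{U'}$ and using \eqref{eq:q} gives, w.h.p.\ for all pairs,
\begin{equation}\label{eq:over}
\langle\bar a^U,\bar a^{U'}\rangle\le\frac{C\Phi(-R)}{nq}e^{4oR^2}\le\frac C{nb}e^{4oR^2}.
\end{equation}

Let $U,U'$ be independent uniform $l$-subsets of $T$, and put $\lambda=8R^2/l$. Hoeffding's comparison of sampling with and without replacement \cite{Hoe} gives
\[
\E e^{8oR^2}\le\exp\bigl((e^\lambda-1)l^2/m\bigr).
\]
If $\lambda\le1$, the exponent is at most $16R^2l/m\le4$ by \eqref{eq:b}. If $\lambda>1$, then $l<8R^2$, and the exponent is at most $64R^4K^{0.08}/m\le1$. So $\Sigma_T=\E_U[\bar a^U(\bar a^U)^\top]$ satisfies, by \eqref{eq:over},
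\[
\|\Sigma_T\|\le\|\Sigma_T\|_F=\bigl(\E\langle\bar a^U,\bar a^{U'}\rangle^2\bigr)^{1/2}\le\frac C{nb},\qquad\tr\Sigma_T\le\frac C{nq}.
\]

\emph{False features.}
The matrix $\Sigma_T$ depends only on $Z_S$. By (T2), a union bound over $(T,B)$, \eqref{eq:b} and \eqref{eq:q}, w.h.p.
\[
\E_U\|Z_B^\top\bar a^U\|^2=\sum_{j\in B}Z_j^\top\Sigma_TZ_j\le\frac{Cm}{nq}+\frac{CmL}{nb}\le C\Bigl(K^{-3/4}+\frac1D\Bigr)\frac r\chi .
\]
Combine this with Markov's inequality and \eqref{eq:true}. At least half of the sets $U\subseteq T$ satisfy
\[
\|Z_A^\top\bar a^U\|^2\le C\Bigl(K^{-3/4}+\frac1D\Bigr)\frac r\chi\le\frac1{2\gamma V^\star}.
\]
For these sets, $2V^\star\bar a^U$ covers $A$. Lemma~\ref{le:sel} finishes the proof, because $m\log(ek/m)\le k$ implies $l\log(ek/m)\le D^2k\chi^2/R^2+\log(ek)$. \qed

\subsection{Upper bound in Theorem~\ref{th:main}(iii)}

Let $\delta=\sqrt{m/k}$. For $\delta\le16D(\rho+1/L)$ use enumeration, which takes $\exp(O(k+k\rho L))$ cuts. Otherwise fix $T$. We extract a subsample whose coordinates outside $T$ are centered Gaussians.

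\emph{Thinning.}
If $m<k$, let $u'$ be the coordinate of $z_i$ along the unit vector proportional to $\mathbf 1_{S\setminus T}$. Its density is $2\varphi(u')\Phi(\beta u')$, where $\beta^2=(1-\delta^2)/(\delta^2+\sigma^2)\le\delta^{-2}$. The orthogonal directions outside $T$ are independent standard Gaussians. Since $\Phi(-v)\ge e^{-v^2}/4$,
\[
2\varphi(u')\Phi(\beta u')\ge\frac\delta4\cdot\frac2\delta\,\varphi(2u'/\delta).
\]
Keep each sample with probability equal to the right side divided by the left side. If $m=k$, keep each with probability $1/4$.

In both cases a sample is kept with overall probability $\delta/4$. W.h.p., at least $n\delta/8$ samples are kept for every $T$ under consideration. For a fixed $T$, given the set of kept samples, their coordinates outside $T$ are i.i.d.\ centered Gaussian vectors with covariance at most $I$. The added randomness is harmless, since $N$ depends only on the data.

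\emph{The cuts.}
Group the kept samples into blocks of size $\nu=\lfloor1/(Dr)\rfloor$. Group the blocks into batches of $M=\lceil D^2k(1+\rho L)\rceil$ blocks. Then
\[
\tfrac12Dn(\rho+1/L)\le M\nu\le2Dn(\rho+1/L),
\]
so there are at least $n\delta/(16M\nu)$ complete batches. Fix a grid of mesh at most $\eta=\varepsilon/\sqrt\chi$ in $[\frac12,1]$, with $O(1/\eta)$ points.

For each batch, take all vectors $a$ that vanish outside it, are constant on its blocks, take values in the grid on at most $k$ blocks, and take values in $\{\frac12,1\}$ on the other blocks. Each has $\|a\|_1\ge M\nu/2\ge2V^\star$. Include all the cuts $2V^\star\bar a$. Over all $T$ and all batches, their number is at most $2^kn3^M(C/\eta)^k$. Its logarithm is $O(k\log\chi+k\rho L)$.

\emph{Coverage.}
Fix $A$ and a batch. The sum of the samples in block $j$, restricted to $A$, is $\sqrt\nu\,\Sigma^{1/2}g_j$. Here $\Sigma\preceq I$, and $g_1,\dots,g_M$ are independent standard Gaussian vectors in $\R^k$. Let $G$ have these columns.

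The function $\psi(y)=\min(y/2,y)$ has negative Gaussian mean, and $M\ge D^2k$. By (T4) and (T1), with probability at least $1-e^{-cM}$,
\[
\sum_j\psi(g_j^\top h)<0\ \text{ for all unit }h,\qquad\|G\|\le3\sqrt M .
\]
Call the batch \emph{good} for $A$ in this case. The sum on the left is the minimum of $h^\top G\alpha$ over $\alpha\in[\frac12,1]^M$. By separation, the polytope $\{\alpha\in[\frac12,1]^M:G\alpha=0\}$ is nonempty. A vertex has at most $k$ coordinates outside $\{\frac12,1\}$. Rounding them to the grid produces one of our vectors $a$, with
\[
\|Z_A^\top\bar a\|^2\le\frac{9\nu Mk\eta^2}{(M\nu/2)^2}\le36\eta^2r\le\frac1{2\gamma V^\star}
\]
for small $\varepsilon$. By Lemma~\ref{le:norm}(b), $A$ is covered.

The batches are independent. The probability that none is good for $A$ is at most
\[
\exp(-cn\delta/\nu)\le\exp(-cD\delta kL)\le p^{-5m},
\]
since $\delta k\ge m$. A union bound over the $p^{2m}$ supports at each distance completes the proof. \qed

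\section{Proof of Theorem~\ref{th:acc}}

Write $\hat w=t(\theta+h)$ with $h\perp\theta$, and put $b=1/t$. Lemma~\ref{le:val} gives $t\ge c/\rho$ and $t^2\le2\gamma V^\star\le C/\rho^2$. So $b\asymp\rho$. For Gaussian features, $\err(\hat w)=\pi^{-1}\arctan\|h\|$. Since $h$ is $2k$-sparse and $F(\hat w)\le F(t\theta)$, Lemma~\ref{le:grow} gives $\|h\|\le C\sqrt{r\rho}$.

For the lower bound, we use three facts that hold w.h.p.
\begin{enumerate}
\item By (T3), an interval of length $s$ contains at most $2ns+Ck$ margins, and $[0,b]$ contains at least $cn\rho$. Hence $\sum_{i\in I}|u_i-b|\ge c|I|^2/n$ whenever $|I|\ge Ck$.
\item By (T4) and a union bound over $I$, we have $\sum_{i\in I}|z_i^\top h'|\le C\sqrt L\,(|I|+k)\|h'\|$ for all $I$ and all $2k$-sparse $h'\perp\theta$.
\item Let $S'\subseteq S$ with $|S'|\ge k/2$, and let $j\le n$. Project the sum of the $j$ samples with smallest margins onto $\R^{S'}\cap\theta^\perp$. The result has norm at least $c\sqrt{jk}$, for all $S'$ and $j$. This follows from the bound $\P(\|g\|^2\le sd)\le(es)^{d/2}$ for $g\sim\mathcal N(0,I_d)$ and a union bound over $n2^k$ choices.
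\end{enumerate}

Let $\eta=\varepsilon\sqrt{k\rho/n}/L$, and suppose that $\|h\|\le\eta$. Then the support of $\hat w$ contains at least half of $S$. Facts 1 and 3 give a unit vector $v\perp\theta$, supported within both $S$ and the support of $\hat w$, with $\sum_{u_i\le b}z_i^\top v\ge c\sqrt{kn\rho}$. The vector $w'=\hat w+t\eta v$ is feasible.

For any $h'$,
\[
(b-u_i-z_i^\top h')_+=(b-u_i)_+-\mathbf 1\{u_i\le b\}\,z_i^\top h'+\Delta_i(h'),
\]
where $0\le\Delta_i(h')\le(|z_i^\top h'|-|u_i-b|)_+$. Take $h'=h+\eta v$, and apply facts 1 and 2 to the set $I$ on which this upper bound is positive. Maximizing over $|I|$ gives
\[
\sum_i\Delta_i(h')\le C\eta k\sqrt L+CnL\eta^2 .
\]
The penalty grows by at most $2t^2\eta^2/\gamma\le Ctn\eta^2$. Therefore
\[
\frac{F(w')-F(\hat w)}{t\eta}\le-c\sqrt{kn\rho}+Ck\sqrt L+CnL\eta\le\bigl(-c+CC_0^{-1/2}+C\varepsilon\bigr)\sqrt{kn\rho}<0 .
\]
This contradicts optimality. Hence $\|h\|>\eta=\varepsilon L^{-3/2}\sqrt{r\rho}$.

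Finally, $\chi=r/\rho^2$ when $\sigma=0$. If $\chi\ge C_0$, Theorem~\ref{th:main}(iii) gives $N_{1/2}\ge e^{ck}$. Otherwise $\rho\ge\sqrt{r/C_0}$, and so $\err(\hat w)\ge cL^{-3/2}r^{3/4}$. \qed

\end{document}
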